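# Gradient-based information bounds without subspace logarithmic Sobolev inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based dimension reduction for non-Gaussian Bayesian models rests on a bound for mutual information in terms of mixed derivatives of the log-density. That bound involves the subspace logarithmic Sobolev constant, which controls every conditional distribution on every affine subspace. We show that this constant is infinite for every non-affine forward model with Gaussian errors and a positive prior, and we ask whether the ordinary logarithmic Sobolev constant $C(\pi)$ of the joint density can replace it. It can, with no loss: every smooth positive density satisfies $I(X;Y)\le C(\pi)^2\,\mathbb E\|\nabla_X\nabla_Y\log\pi\|_F^2$. The inequality is optimal up to a factor of two, extends to mixtures of $N$ distributions at an additive cost of $\log N$, and fails with the Poincaré constant in place of $C(\pi)$. We deduce error bounds for data and parameter reduction that make no assumption on the posterior. They contain one additional diagnostic term, which cannot be omitted.

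## 1 Introduction

A Bayesian problem with a high-dimensional parameter $X\in\mathbb R^d$ and high-dimensional data $Y\in\mathbb R^m$ is easier to solve after both are projected onto subspaces. The resulting posterior error is a loss of mutual information. This loss is hard to compute, so the subspaces are usually chosen by minimizing an upper bound.

For the parameter alone, such bounds follow from logarithmic Sobolev inequalities for the prior (Zahm et al., 2022; Cui and Zahm, 2021). Baptista, Marzouk and Zahm (2022), hereafter BMZ, reduce the data as well. Their analysis, which builds on Baptista et al. (2021), applies the inequality

$$
I(X;Y)\le \overline C(\pi)^2\;\mathbb E\|\nabla_X\nabla_Y\log\pi\|_F^2 \tag{1}
$$

to conditionals of the joint density $\pi$. Here $\overline C(\pi)$ is the *subspace* logarithmic Sobolev constant: the largest logarithmic Sobolev constant among the conditionals of $\pi$ on affine subspaces. The method has since been used for experimental design (Li et al., 2024), and the same hypothesis underlies the data reduction of Bouillon and Dunbar (2026). Chen et al. (2024) point out that the hypothesis is hard to verify, and they avoid it when the noise is additive and Gaussian.

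The hypothesis is in fact very restrictive. For $Y=G(X)+\varepsilon$ with Gaussian $\varepsilon$ and a positive prior, we show that $\overline C(\pi)<\infty$ forces $G$ to be affine. The ordinary constant $C(\pi)$ behaves much better. For instance, it is at most $L^2$ for any $L$-Lipschitz image of a standard Gaussian, however multimodal the conditionals may be.

We therefore ask whether (1) needs any assumption on the conditionals. Every proof known to us applies a Poincaré inequality to $\pi_{Y|X}$ or to $\pi_{X|Y}$, and there is a reason for this. A small mixed derivative says only that $\nabla_X\log\pi$ varies slowly along each slice $\{X=x\}$. That function may still take very different values on separate modes of the slice. Our main result is that, nevertheless,

$$
I(X;Y)\le C(\pi)^2\;\mathbb E\|\nabla_X\nabla_Y\log\pi\|_F^2 . \tag{2}
$$

The proof runs the Langevin diffusion in one variable while the other is frozen. Let $\alpha$ be the information about $X$ that a $Y$-path carries beyond its starting point, and let $\beta$ be the same quantity with the roles exchanged. Neither has an evident bound in terms of mixed derivatives. We show, however, that for paths of duration $2C(\pi)$ the sum $I(X;Y)+\alpha$ is at most $\beta$ plus the right-hand side of (2). Adding the symmetric inequality cancels both unknowns.

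Section 2 states the inequality and its consequences for dimension reduction, and Section 3 proves it. Section 4 treats Gaussian error models. Section 5 gives examples showing which parts of the statements cannot be improved.

## 2 Bounding information with the joint constant

Throughout, $\pi$ is a smooth, strictly positive probability density on $\mathbb R^d\times\mathbb R^m$, and $Z=(X,Y)\sim\pi$. We write

$$
M=\nabla_X\nabla_Y\log\pi\in\mathbb R^{m\times d},\qquad \Omega=\mathbb E\|M\|_F^2 .
$$

The diagnostic matrices of BMZ are $H_X=\mathbb E[M^TM]$ and $H_Y=\mathbb E[MM^T]$. Both have trace $\Omega$.

### 2.1 Gradient-based bound on mutual information

**Definition 1.** The logarithmic Sobolev constant $C(\mu)$ of a probability measure $\mu$ is the smallest $C$ such that, for all smooth bounded $h>0$,

$$
\operatorname{Ent}_\mu(h):=\int h\log\frac{h}{\int h\,\mathrm d\mu}\,\mathrm d\mu\le\frac C2\int\frac{\|\nabla h\|^2}{h}\,\mathrm d\mu .
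$$

The subspace constant $\overline C(\mu)$ is the supremum of this constant over the conditionals of $\mu$ on affine subspaces.

The standard Gaussian has $C=1$. An $L$-Lipschitz map multiplies $C$ by at most $L^2$, and $C$ bounds the Poincaré constant (Bakry et al., 2014, Chapter 5). We need only an averaged form of the inequality, and we can allow a defect.

**Definition 2.** A *soft partition* is a finite family of smooth positive functions $p_1,\dots,p_n$ with sum one. Its *label* is a random index $K$ with $\Pr(K=k\mid Z)=p_k(Z)$. For $C>0$ and $\delta\ge0$, we say that $\pi$ satisfies $\mathrm{LS}(C,\delta)$ if every soft partition obeys

$$
I(Z;K)=\sum_k\operatorname{Ent}_\pi(p_k)\le\frac C2\sum_k\int\frac{\|\nabla p_k\|^2}{p_k}\,\mathrm d\pi+\delta. \tag{3}
$$

If $C(\pi)<\infty$, then $\mathrm{LS}(C(\pi),0)$ holds. If $\pi$ is a mixture of $N$ measures with logarithmic Sobolev constants at most $C$, then $\mathrm{LS}(C,\log N)$ holds. Indeed, with $\Theta$ the index of the component, $I(Z;K)=I(\Theta;K)+I(Z;K\mid\Theta)$. The first term is at most $\log N$, and Definition 1 bounds the second.

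**Theorem 1.** *If $\pi$ satisfies $\mathrm{LS}(C,\delta)$, then*

$$
I(X;Y)\le C^2\,\Omega+\delta .
$$

*In particular, (2) holds whenever $C(\pi)<\infty$.*

*Proof.* See Section 3.

The same argument shows that the posteriors inherit the inequality on average, with the same constant and a controlled defect.

**Theorem 2.** *If $\pi$ satisfies $\mathrm{LS}(C,\delta)$, then every soft partition of $\mathbb R^d\times\mathbb R^m$ obeys*

$$
I(X;Y)+I(X;K\mid Y)\le\frac C2\sum_k\int\frac{\|\nabla_Xp_k\|^2}{p_k}\,\mathrm d\pi+3C^2\Omega+2\delta .
$$

*Proof.* See Section 3.

No derivative of $p_k$ in $y$ appears, so the partition may be adapted to the modes of each posterior. Theorem 2 goes in the opposite direction to the two-scale criterion of Otto and Reznikoff (2007). That criterion derives the joint inequality from conditional and marginal ones, given a uniform bound on $M$.

**Corollary 1.** *For any splitting $Z=(Z_1,\dots,Z_n)$ into blocks,*

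$$
D_{\rm KL}(\pi\,\|\,\pi_{Z_1}\otimes\dots\otimes\pi_{Z_n})\le C(\pi)^2\sum_{i\ne j}\mathbb E\|\nabla_i\nabla_j\log\pi\|_F^2 .
$$

*Proof.* The left-hand side equals $\sum_iI(Z_i;Z_1,\dots,Z_{i-1})$, which is at most $\sum_iI(Z_i;(Z_j)_{j\ne i})$. Apply (2) to each term. ∎

Lacker et al. (2022) prove a mean-field bound of this shape for the reverse divergence, under strong log-concavity. Arnese and Lacker (2026) give related estimates for marginals.

### 2.2 Reducing parameter and data dimensions

Let $U=[U_r,U_\perp]$ and $V=[V_s,V_\perp]$ be orthogonal matrices. Put $X_r=U_r^TX$ and $X_\perp=U_\perp^TX$, and define $Y_s,Y_\perp$ from $V$ in the same way. BMZ approximate the posterior by $\pi^*_{X|Y}=\pi_{X_r|Y_s}\pi_{X_\perp|X_r}$. By the chain rule, its expected error satisfies

$$
\begin{aligned}
\mathcal L:=\mathbb E\,D_{\rm KL}(\pi_{X|Y}\|\pi^*_{X|Y})&=I(X_\perp;Y\mid X_r)+I(X_r;Y_\perp\mid Y_s)\\
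&\le I(X_\perp;Y\mid X_r)+I(X;Y_\perp\mid Y_s).
\end{aligned}\tag{4}
$$

**Theorem 3.** *The data term in (4) admits the following bounds.*

*(a) If $C(\pi)<\infty$, then*

$$
I(X;Y_\perp\mid Y_s)\le C(\pi)^2\Big(\operatorname{Tr}(V_\perp^TH_YV_\perp)+\mathbb E\|V_s^T(\nabla_Y^2\log\pi)V_\perp\|_F^2\Big).
$$

*(b) If almost every conditional law of $(X,Y_\perp)$ given $Y_s$ is a mixture of at most $N$ measures with logarithmic Sobolev constants at most $C$, then*

$$
I(X;Y_\perp\mid Y_s)\le C^2\operatorname{Tr}(V_\perp^TH_YV_\perp)+\log N .
$$

*Exchanging the roles of $X$ and $Y$ gives the corresponding bounds for the parameter term.*

*Proof.* For (a), note that $I(X;Y_\perp\mid Y_s)\le I(X,Y_s;Y_\perp)$. Apply (2) to the blocks $(X,Y_s)$ and $Y_\perp$, using the invariance of $C(\pi)$ under rotations. For (b), apply Theorem 1 to each conditional law, whose mixed derivative is $V_\perp^TM$, and average over $Y_s$. ∎

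Part (b) with $N=1$ contains Theorem 1 of BMZ. Part (a) assumes nothing about any conditional, and it still leads to an eigenvalue problem. Fix scalars $a,b$ and define

$$
R_X=\mathbb E\big[(\nabla_X^2\log\pi+a\,\mathrm I_d)^2\big],\qquad R_Y=\mathbb E\big[(\nabla_Y^2\log\pi+b\,\mathrm I_m)^2\big],
$$

assuming that these expectations exist. Since $V_s^TV_\perp=0$, the last term in (a) is at most $\operatorname{Tr}(V_\perp^TR_YV_\perp)$. Let $U_r$ and $V_s$ hold the leading eigenvectors of $H_X+R_X$ and $H_Y+R_Y$. With eigenvalues in decreasing order, we obtain

$$
\mathcal L\le C(\pi)^2\Big(\sum_{i>r}\lambda_i(H_X+R_X)+\sum_{j>s}\lambda_j(H_Y+R_Y)\Big).
$$

The new matrices can be estimated from the same joint samples as $H_X$ and $H_Y$. The matrix $R_Y$ measures how far the noise is from an isotropic Gaussian. If the noise departs from one in only $k$ fixed directions, then $R_Y$ has rank at most $k$ for a suitable $b$.

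For models defined by a simulator, the constant is explicit.

**Corollary 2.** *Suppose that $Y=F(X,\xi)$, where $X$ and $\xi$ are independent standard Gaussian vectors and $F$ is $L$-Lipschitz. Then, for all $U$ and $V$,*

$$
\mathcal L\le(1+L^2)^2\Big(\operatorname{Tr}(U_\perp^TH_XU_\perp)+\operatorname{Tr}\big(V_\perp^T(H_Y+R_Y)V_\perp\big)\Big).
$$

*Proof.* Both $\pi$ and its conditionals given $X_r$ are $\sqrt{1+L^2}$-Lipschitz images of standard Gaussians. Use (b) with $N=1$ for the parameter term and (a) for the data term. ∎

## 3 Langevin paths and proof of Theorems 1 and 2

We may assume that $\Omega<\infty$. We use standard properties of mutual information without comment: the chain rule, data processing, lower semicontinuity, and approximation by finite partitions. We also use the Donsker–Varadhan inequality $\mathbb E_{\mathbb Q}f\le D_{\rm KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}e^f$. All of these can be found in Polyanskiy and Wu (2025).

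### 3.1 Fisher information of an observation

The observations below need not have a smooth likelihood, so we define their Fisher information by duality.

**Definition 3.** Let $Z\sim\pi$, and let $W$ be a random element of a Polish space. A *test field* is a finite sum $v(z,w)=\sum_jF_j(w)v_j(z)$, with $F_j$ bounded and measurable and $v_j\in C_c^\infty(\mathbb R^{d+m};\mathbb R^d)$. Put

$$
D_xv=-\operatorname{div}_xv-v\cdot\nabla_X\log\pi,\qquad
J_x(W\mid Z)=\sup_v\,\mathbb E\big[2D_xv(Z,W)-\|v(Z,W)\|^2\big].
$$

An *$x$-score* of $W$ is a square-integrable random vector $S$ such that

$$
\mathbb E[D_xv(Z,W)]=\mathbb E[S\cdot v(Z,W)]\quad\text{for every test field }v. \tag{5}
$$

We define $J_y$ and $y$-scores in the same way.

By the Riesz representation theorem, $J_x$ is finite exactly when an $x$-score exists. In that case $J_x$ is the minimum of $\mathbb E\|S\|^2$, and the minimizer is a function of $(Z,W)$. Identity (5) says that, for every bounded $F$, the function $z\mapsto\mathbb E[F(W)\mid Z=z]$ has weak $x$-gradient $\mathbb E[F(W)S\mid Z=z]$. For example, $\nabla_X\log p_K(Z)$ is an $x$-score of a label $K$ whenever it is square-integrable.

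We record three consequences, which also hold with $x$ and $y$ exchanged.

* **(F1)** $\mathbb E[S\mid Z]=0$. Take $F=1$.
* **(F2)** If $W'$ is independent of $Z$ given $W$, then $J_x(W'\mid Z)\le J_x(W\mid Z)$. Apply (5), with the minimal score, to the functions $\mathbb E[F(W')\mid W]$.
* **(F3)** An $x$-score of $W$ is also an $x$-score of $(Y,W)$. Smooth functions of $y$ can be absorbed into the $v_j$, and a monotone class argument gives the rest.

The first proposition is a weak form of the familiar bound on mutual information by Fisher information (Aras et al., 2019; Cui and Zahm, 2021).

**Proposition 1.** *If $\pi$ satisfies $\mathrm{LS}(C,\delta)$, then*

$$
I(Z;W)\le\frac C2\big(J_x(W\mid Z)+J_y(W\mid Z)\big)+\delta .
$$

*Proof.* See Appendix A.

### 3.2 Conditional Langevin paths

Fix $T>0$. Given $(X,Y)\sim\pi$, let $\mathbf X=(X_t)_{0\le t\le T}$ solve

$$
\mathrm dX_t=\nabla_X\log\pi(X_t,Y)\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad X_0=X. \tag{6}
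$$

The Langevin diffusion of a smooth positive probability density is reversible and does not explode. Non-explosion follows from the recurrence criterion in Fukushima et al. (2011, Section 1.6). Hence $(X_t,Y)\sim\pi$ for every $t$, and the law of $(\mathbf X,Y)$ is invariant under time reversal.

Define $\mathbf Y$ in the same way, starting from $Y$ with $X$ frozen, and set

$$
\alpha_T=I(\mathbf Y;X\mid Y),\qquad \beta_T=I(\mathbf X;Y\mid X).
$$

The mixed derivative enters the proof only through the next statement, which follows from Girsanov's theorem.

**Proposition 2.** *For every $t\in[0,T]$,*

$$
J_y\big(\mathbf X\mid (X_t,Y)\big)\le\frac T2\,\Omega .
$$

*Moreover, $\beta_T\le\frac T4\,\mathbb E\|\nabla_X\log\pi\|^2$. The symmetric statements hold for $\mathbf Y$.*

*Proof.* See Appendix A.

Now let $\widetilde Y$ be a conditionally independent copy of $Y$ given the whole path $\mathbf X$. Let $\tau$ be uniform on $[0,T]$ and independent of $(\mathbf X,Y,\widetilde Y)$, and put $Z_\tau=(X_\tau,Y)$. Since $(\mathbf X,\widetilde Y)$ has the same law as $(\mathbf X,Y)$,

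$$
Z_\tau\sim\pi\qquad\text{and}\qquad(X_\tau,\widetilde Y)\sim\pi. \tag{7}
$$

Thus $\widetilde Y$ carries exactly as much information about $X_\tau$ as $Y$ does. Unlike $Y$, it is a regular observation of $Z_\tau$. Proposition 2 controls its dependence on $y$, and the next proposition controls its dependence on $x$. The proof uses the time-reversal technique of Föllmer (1986) and Lyons and Zheng (1988).

**Proposition 3.** *We have $J_x(\widetilde Y\mid Z_\tau)\le4\beta_T/T$.*

*Proof.* Assume that $\beta_T<\infty$. Let $\mathbb Q$ be the law of $(\mathbf X,Y,\widetilde Y)$. Let $\mathbb P$ be the law obtained by drawing $(X_0,Y,\widetilde Y)$ as under $\mathbb Q$ and then solving (6) with an independent Brownian motion. Since $Y$ and $\widetilde Y$ are independent given $\mathbf X$,

$$
D_{\rm KL}(\mathbb Q\|\mathbb P)=I(\mathbf X;\widetilde Y\mid X_0,Y)\le I(\mathbf X,Y;\widetilde Y\mid X_0)=I(\mathbf X;\widetilde Y\mid X_0)=\beta_T .
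$$

Fix a test field $v$, and write $v_t$ and $(D_xv)_t$ for the values at $(X_t,Y,\widetilde Y)$. Under $\mathbb P$, the conversion between Itô and Stratonovich integrals gives

$$
A:=\sqrt2\int_0^Tv_t\cdot\mathrm dB_t=\int_0^Tv_t\circ\mathrm dX_t+\int_0^T(D_xv)_t\,\mathrm dt .
$$

Because $v$ is bounded, $A$ has exponential moments under $\mathbb P$, and $\exp(A-\int_0^T\|v_t\|^2\mathrm dt)$ has $\mathbb P$-mean one. By the Donsker–Varadhan inequality, $A$ is $\mathbb Q$-integrable and

$$
\mathbb E_{\mathbb Q}\Big[A-\int_0^T\|v_t\|^2\,\mathrm dt\Big]\le\beta_T .
$$

The Stratonovich integral is the limit of trapezoidal sums on uniform grids. The limit holds in $\mathbb P$-probability, and hence in $\mathbb Q$-probability because $\mathbb Q\ll\mathbb P$. These sums change sign under time reversal, while $\mathbb Q$ is invariant under it. The integral therefore has a symmetric law under $\mathbb Q$. It is integrable because $D_xv$ is bounded, so its mean is zero. We conclude that

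$$
\mathbb E\big[D_xv(Z_\tau,\widetilde Y)-\|v(Z_\tau,\widetilde Y)\|^2\big]\le\beta_T/T .
$$

Replace $v$ by $v/2$ and multiply by four. ∎

By (7), any further experiment on $(X,Y)$ can be performed on $(X_\tau,\widetilde Y)$ instead. Doing so makes the dependence of the experiment on $y$ irrelevant.

**Proposition 4.** *Suppose that $\pi$ satisfies $\mathrm{LS}(C,\delta)$. For every random element $O$ jointly distributed with $Z=(X,Y)$, and every $T>0$,*

$$
I(X;Y,O)\le\frac C2J_x(O\mid Z)+\frac{2C}T\beta_T+\frac{CT}4\,\Omega+\delta. \tag{8}
$$

*Proof.* Assume that the right-hand side is finite. Let $\kappa_{x,y}$ be the conditional law of $O$, and let $\sigma(X,Y,O)$ be its minimal $x$-score. Given $(\mathbf X,Y,\widetilde Y,\tau)$, draw $\widetilde O\sim\kappa_{X_\tau,\widetilde Y}$, and set $W=(\widetilde Y,\widetilde O)$. We apply Proposition 1 to the pair $(Z_\tau,W)$.

*Information.* By (7), $(X_\tau,\widetilde Y,\widetilde O)$ has the law of $(X,Y,O)$. Hence

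$$
I(Z_\tau;W)\ge I(X_\tau;W)=I(X;Y,O). \tag{9}
$$

*Dependence on $y$.* A test field for $(\mathbf X,\tau)$ restricts, for each value of $\tau$, to a test field for $\mathbf X$. Averaging Proposition 2 over $t$ thus gives $J_y((\mathbf X,\tau)\mid Z_\tau)\le T\Omega/2$. Since $W$ is independent of $Z_\tau$ given $(\mathbf X,\tau)$, property (F2) yields

$$
J_y(W\mid Z_\tau)\le T\Omega/2. \tag{10}
$$

*Dependence on $x$.* Let $S$ be the minimal $x$-score of $\widetilde Y$ relative to $Z_\tau$, and put $\widetilde S=\sigma(X_\tau,\widetilde Y,\widetilde O)$. We claim that $S+\widetilde S$ is an $x$-score of $W$.

For bounded $F$, put $f(x,y)=\int F(y,o)\,\kappa_{x,y}(\mathrm do)$. By (F3), $f$ has the weak gradient

$$
\nabla_Xf(x,y)=\int F(y,o)\,\sigma(x,y,o)\,\kappa_{x,y}(\mathrm do)\in L^2(\pi).
$$

Cutting off, mollifying, and approximating by tensor products, we find finite sums $f_n$ of products $\phi(x)\psi(y)$ of smooth compactly supported functions such that $f_n\to f$ and $\nabla_Xf_n\to\nabla_Xf$ in $L^2(\pi)$.

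For $v\in C_c^\infty(\mathbb R^{d+m};\mathbb R^d)$, the product $f_n(x,\tilde y)v(x,y)$ is a test field for $\widetilde Y$. Identity (5) for this field reads

$$
\mathbb E[f_n\,D_xv(Z_\tau)]=\mathbb E\big[(f_nS+\nabla_Xf_n)\cdot v(Z_\tau)\big],
$$

where $f_n$ and $\nabla_Xf_n$ are evaluated at $(X_\tau,\widetilde Y)$. This pair has law $\pi$, so we may pass to the limit. Given $(\mathbf X,Y,\widetilde Y,\tau)$, the conditional means of $F(W)$ and $F(W)\widetilde S$ are $f$ and $\nabla_Xf$. The limiting identity is therefore

$$
\mathbb E[F(W)\,D_xv(Z_\tau)]=\mathbb E\big[F(W)(S+\widetilde S)\cdot v(Z_\tau)\big],
$$

which proves the claim.

By (F1), $\widetilde S$ has conditional mean zero, so it is orthogonal to $S$. Proposition 3 now gives

$$
J_x(W\mid Z_\tau)\le\mathbb E\|S\|^2+\mathbb E\|\widetilde S\|^2\le\frac{4\beta_T}T+J_x(O\mid Z). \tag{11}
$$

Inserting (9), (10) and (11) into Proposition 1 gives (8). ∎

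To cancel $\alpha_T$ and $\beta_T$, we need them to be finite. The following approximation arranges this without changing $M$.

**Proposition 5.** *Suppose that $\pi$ satisfies $\mathrm{LS}(C,\delta)$. There are smooth positive densities $\pi_n$ with the same mixed derivative $M$ such that:*

1. *$\pi_n\le\pi/c_n$ with $c_n\to1$, so that $\pi_n\to\pi$ in total variation;*
2. *$\int\|\nabla\log\pi_n\|^2\,\mathrm d\pi_n<\infty$;*
3. *$\pi_n$ satisfies $\mathrm{LS}(C,\delta_n)$ with $\delta_n\to\delta$.*

*Proof.* See Appendix A.

**Proof of Theorems 1 and 2.** By Proposition 5 and the lower semicontinuity of $I(X;Y)$ and $I(X;Y,K)$, we may assume that $\mathbb E\|\nabla\log\pi\|^2<\infty$. Then $\alpha_T$ and $\beta_T$ are finite by Proposition 2.

Take $O=\mathbf Y$ in (8). Its left-hand side is $I(X;Y)+\alpha_T$, and Proposition 2 gives $J_x(\mathbf Y\mid Z)\le T\Omega/2$. Together with the symmetric argument, this yields

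$$
\begin{aligned}
I(X;Y)+\alpha_T&\le\frac{2C}T\beta_T+\frac{CT}2\,\Omega+\delta,\\
I(X;Y)+\beta_T&\le\frac{2C}T\alpha_T+\frac{CT}2\,\Omega+\delta.
\end{aligned}\tag{12}
$$

Set $T=2C$ and add the two lines. The terms $\alpha_T$ and $\beta_T$ cancel, leaving $2I(X;Y)\le2C^2\Omega+2\delta$. This is Theorem 1.

With $T=4C$, the same inequalities give $\max(\alpha_T,\beta_T)\le4C^2\Omega+2\delta$. Substituting this bound into (8), with $O=K$ and $T=4C$, proves Theorem 2. ∎

## 4 Gaussian error models

The two logarithmic Sobolev constants already differ completely in the most common class of inverse problems.

**Proposition 6.** *Let $\pi(x,y)\propto\pi_X(x)\exp(-\frac12\|y-G(x)\|_{\Gamma^{-1}}^2)$, where $\Gamma$ is positive definite, $\pi_X$ is smooth and positive, and $G$ is smooth. If $\overline C(\pi)<\infty$, then $G$ is affine.*

*Proof.* Suppose that $G$ is not affine. Then there are a line $x_0+tu$, a vector $e\in\mathbb R^m$, and points $t_1<t_2<t_3$ such that $t\mapsto e\cdot G(x_0+tu)$ lies, at $t_2$, strictly below its chord over $[t_1,t_3]$. Choose $w\in\mathbb R^m$ so that $e\cdot w$ is the slope of this chord. The function $\varphi(t)=e\cdot(G(x_0+tu)-tw)$ then satisfies $\varphi(t_2)<\varphi(t_1)=\varphi(t_3)$.

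On the line $(x_0+tu,\ \lambda\Gamma e+tw)$, the density $\pi$ is proportional to $e^{\lambda\varphi(t)}\rho(t)$, where $\rho$ is positive, continuous and independent of $\lambda$. Let $\mu_\lambda$ be the corresponding conditional law. Choose disjoint bounded intervals $A_i$ around the points $t_i$ such that $\sup_{A_2}\varphi<\inf_{A_1\cup A_3}\varphi$. Then

$$
\frac{\min\{\mu_\lambda(A_1),\mu_\lambda(A_3)\}}{\mu_\lambda(A_2)}\longrightarrow\infty\qquad\text{as }\lambda\to\infty .
$$

Fix a smooth function that passes from $0$ to $1$ across $A_2$ and is constant on either side. Its variance is at least half the numerator. Its Dirichlet energy is at most a fixed multiple of the denominator. The Poincaré constants of the $\mu_\lambda$ are therefore unbounded, and $\overline C(\pi)=\infty$.

The ratio does not involve the normalizing constant and depends continuously on the line. The conclusion thus persists if a null set of lines is disregarded. ∎

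In particular, no non-affine $G$ meets the sufficient condition in Example 2 of BMZ. By contrast, $C(\pi)$ is finite whenever the prior is Gaussian and $G$ is Lipschitz. After whitening, $R_Y=0$ for $b=1$, so Corollary 2 restores the BMZ error bound with the original diagnostic matrices. For this particular class, Chen et al. (2024) already obtain a better constant by a direct Gaussian computation. Corollary 2 also covers noise that is non-Gaussian and depends on the parameter.

**Remark 1.** For $G=\cos$ and a Gaussian prior, one can take $w=0$ in the proof. The posteriors themselves then have unbounded Poincaré constants. Take two independent copies of this model and exchange parameter and data in the second. The resulting density has $C(\pi)<\infty$ and $\Omega<\infty$, although the Poincaré constants of both $\pi_{X|Y}$ and $\pi_{Y|X}$ are unbounded.

## 5 Comparisons to stronger statements

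**Example 1 (The constants).** Let $\pi\propto\exp(-\frac12x^2-\frac12y^2+\rho xy)$ with $0<\rho<1$. Then

$$
I(X;Y)=-\tfrac12\log(1-\rho^2),\qquad\Omega=\rho^2,\qquad C(\pi)=(1-\rho)^{-1}.
$$

Letting $\rho\to0$ shows that the factor $1$ in (2) cannot be lowered below $1/2$. BMZ observe the same ratio for linear–Gaussian models.

Next, let $\pi$ be the equal mixture of two standard Gaussians centered at $\pm(n,n)$. It satisfies $\mathrm{LS}(1,\log2)$, and $M=n^2\cosh^{-2}(n(x+y))$. Thus $\Omega\le n^4e^{-n^2}\to0$, while $I(X;Y)\to\log2$. The coefficient of $\delta$ in Theorem 1 is therefore optimal.

**Example 2 (A joint Poincaré inequality is not enough).** Let $X$ and $\varepsilon$ be independent, with densities proportional to $1/\cosh x$ and $\exp(-\cosh2\varepsilon)$. Both are log-concave on the line, so their product has a finite Poincaré constant. Fix a smooth function $g$ with $g(t)=0$ for $t\le0$ and $g(t)=t$ for $t\ge1$, and set

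$$
Y=g(X-n)+\varepsilon .
$$

The map $(X,\varepsilon)\mapsto(X,Y)$ is Lipschitz uniformly in $n$, so the Poincaré constant of $\pi$ stays bounded. Since $M=4g'(X-n)\cosh2\varepsilon$, we have $\Omega=O(e^{-n})$.

For large $n$, put $t=\frac12\log(4n)$, $A=\{X>n+t\}$ and $B=\{Y>t\}$. Then $\Pr(A)\asymp n^{-1/2}e^{-n}$ and $\Pr(B\mid A)\ge\frac12$. Because $\cosh2t\ge2n$,

$$
\Pr(B)\le\Pr(X>n)+\Pr(\varepsilon>t)=O(e^{-n}).
$$

By data processing, for some $c>0$ and all large $n$,

$$
I(X;Y)\ge\Pr(A)\Big(\frac12\log\frac1{\Pr(B)}-\log2\Big)\ge c\sqrt n\,e^{-n}.
$$

Hence $I(X;Y)/\Omega\to\infty$.

**Example 3 (The additional diagnostic is needed).** Fix smooth functions $g,\sigma,\phi$ with the following properties:

* $g$ is even, $g=0$ on $[-1,1]$, and $g=3$ outside $[-2,2]$;
* $\sigma(x)=\operatorname{sign}x$ for $|x|\ge1$;
* $\phi=0$ on $(-\infty,2]$ and $\phi=1$ on $[3,\infty)$.

For independent standard Gaussians $X,\xi_1,\xi_2$ and $0<\eta\le1$, let

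$$
Y_1=g(X)+\tanh\xi_1+\eta\,\xi_1,\qquad Y_2=\sigma(X)\phi(Y_1)+\xi_2 .
$$

The joint density is smooth and positive. The simulator is Lipschitz uniformly in $\eta$, so $C(\pi)$ stays bounded.

Retain $X$ and $Y_s=Y_1$. The discarded mixed derivative is $\sigma'(X)\phi(Y_1)$. It vanishes unless $|X|<1$ and $Y_1>2$, which forces $\xi_1>1/\eta$. Hence $\operatorname{Tr}(V_\perp^TH_YV_\perp)\to0$ as $\eta\to0$.

On the other hand, $\varsigma=\operatorname{sign}X$ is uniform and independent of $(|X|,Y_1)$. On the event $\{|X|\ge2,\ \xi_1\ge0\}$ we have $Y_2=\varsigma+\xi_2$. Therefore

$$
\mathcal L=I(X;Y_2\mid Y_1)\ge I\big(\varsigma;Y_2\,\big|\,|X|,Y_1\big)\ge\tfrac12\Pr(|X|\ge2)\,I(\varsigma;\varsigma+\xi_2)>0,
$$

uniformly in $\eta$. The second term in Theorem 3(a), and the matrix $R_Y$ in Corollary 2, thus cannot be omitted. In this example, $Y_2$ resolves an ambiguity between two posterior modes while being locally insensitive to $X$ within each of them.

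## 6 Discussion

The subspace hypothesis plays two roles in gradient-based dimension reduction. Its first role is to turn a small mixed derivative into small mutual information. Theorem 1 shows that the joint logarithmic Sobolev inequality does this equally well. Its second role is to prevent the retained variables from splitting the distribution into modes that the discarded variables can tell apart. Example 3 shows that this can happen. Theorem 3 accounts for it, either through the number of modes or through one more block of the Hessian.

Two questions remain open.

**The optimal constant.** The best universal factor in (2) lies in $[\frac12,1]$, and we have not determined it. For weakly correlated Gaussians, the leading-order loss in our proof occurs in (10). There we charge the resampled variable $\widetilde Y$ for the full Fisher information of the path from which it was drawn.

**Computational use.** We have not tested the augmented matrices numerically. It would be useful to know how often $R_Y$ changes the selected data subspace in models with non-Gaussian noise, and which preconditioning of the data makes its spectrum decay fastest.

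## Appendix A. Proof of Propositions

**Proof of Proposition 1.** Assume that both Fisher informations are finite, and let $S\in\mathbb R^{d+m}$ stack the two minimal scores. Fix a finite measurable partition $A_1,\dots,A_n$ of the range of $W$. The function $p_k(z)=\Pr(W\in A_k\mid Z=z)$ has weak gradient $\mathbb E[\mathbf 1_{W\in A_k}S\mid Z=z]$. By the Cauchy–Schwarz inequality,

$$
\|\nabla p_k\|^2\le p_k\,\mathbb E\big[\mathbf 1_{W\in A_k}\|S\|^2\mid Z\big].
$$

For $0<\eta<1$, the functions $q_k=(1-\eta)p_k+\eta/n$ therefore satisfy

$$
\sum_k\int\frac{\|\nabla q_k\|^2}{q_k}\,\mathrm d\pi\le\mathbb E\|S\|^2 .
$$

Replace $q_k$ by $\theta q_k+(1-\theta)/n$, where $\theta$ is a smooth cutoff with values in $[0,1]$, and mollify. As the cutoff expands with bounded gradient and the mollifier shrinks, we obtain soft partitions that are bounded below by $\eta/n$ and converge to $(q_k)$ in $H^1(\pi)$. Both sides of (3) converge, so (3) holds for $(q_k)$. Letting $\eta\to0$ gives

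$$
\sum_k\operatorname{Ent}_\pi(p_k)\le\frac C2\,\mathbb E\|S\|^2+\delta .
$$

The supremum of the left-hand side over finite partitions is $I(Z;W)$. ∎

**Proof of Proposition 2.** Put $\psi=\sqrt\pi$, and let $\mathbb W_x$ be the law of $x+\sqrt2B$. Consider the solution of (6) started at $x$, with $Y=y$, on a time interval $[0,\ell]$. Restrict its law to the paths that stay in a fixed open ball. By Girsanov's theorem and Itô's formula, its density with respect to $\mathbb W_x$ is

$$
\Lambda_y(\omega)=\frac{\psi(\omega_\ell,y)}{\psi(\omega_0,y)}\exp\Big(-\int_0^\ell\frac{\Delta_x\psi}{\psi}(\omega_u,y)\,\mathrm du\Big).
$$

On these paths, $\Lambda_y$ and $\nabla_Y\Lambda_y$ are bounded, locally uniformly in $y$. With $g=\nabla_Y\log\psi$, Itô's formula gives

$$
\begin{aligned}
\nabla_Y\log\Lambda_y&=g(X_\ell,y)-g(X_0,y)-\int_0^\ell\big(\Delta_x+\nabla_X\log\pi\cdot\nabla_X\big)g(X_u,y)\,\mathrm du\\
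&=\frac1{\sqrt2}\int_0^\ell M(X_u,y)\,\mathrm dB_u .
\end{aligned}
$$

When $(X_0,Y)\sim\pi$, this integral has conditional mean zero given $(X_0,Y)$. By stationarity and the Itô isometry, its second moment is $\ell\Omega/2$.

Now fix $t$. Given $(X_t,Y)=(x,y)$, the two halves $(X_{t+u})_{u\le T-t}$ and $(X_{t-u})_{u\le t}$ are independent solutions of (6) started at $x$. This follows from the Markov property and reversibility. Let $S$ be the sum of their two stochastic integrals, so that $\mathbb E\|S\|^2=T\Omega/2$.

Let $E_n$ be the event that the whole path stays in the open ball of radius $n$. For bounded $F$, differentiation under the integral sign gives

$$
\nabla_Y\,\mathbb E[F(\mathbf X)\mathbf 1_{E_n}\mid X_t=x,Y=y]=\mathbb E[F(\mathbf X)\mathbf 1_{E_n}S\mid X_t=x,Y=y].
$$

Integrate against a smooth compactly supported field and let $n\to\infty$. By non-explosion and dominated convergence, $S$ is a $y$-score of $\mathbf X$. This proves the first claim.

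For the second claim, note that $\mathbb W_x$ does not depend on $y$. The Girsanov bound on relative entropy and stationarity therefore give

$$
\beta_T\le\mathbb E\,D_{\rm KL}\big(\operatorname{Law}(\mathbf X\mid X,Y)\,\|\,\mathbb W_X\big)\le\frac14\int_0^T\mathbb E\|\nabla_X\log\pi(X_u,Y)\|^2\,\mathrm du=\frac T4\,\mathbb E\|\nabla_X\log\pi\|^2 .
$$

∎

**Proof of Proposition 5.** Let $\Phi(t)=1+\sup\{\|\nabla\log\pi(x,y)\|:\|x\|,\|y\|\le t\}$. Choose a smooth, nonincreasing, $1$-Lipschitz function $\theta_n:[0,\infty)\to(0,1]$ that equals one on $[0,n]$ and is at most $1/\Phi$ for large arguments. Put

$$
\chi_n(x,y)=\theta_n(\|x\|)\,\theta_n(\|y\|),\qquad c_n=\int\chi_n^2\,\mathrm d\pi,\qquad\pi_n=\frac{\chi_n^2\,\pi}{c_n}.
$$

Since $\chi_n$ is a function of $x$ times a function of $y$, the mixed derivative is unchanged. Claim 1 is immediate. Claim 2 holds because

$$
\int\|\nabla\log\pi_n\|^2\,\mathrm d\pi_n=\frac1{c_n}\int\|2\nabla\chi_n+\chi_n\nabla\log\pi\|^2\,\mathrm d\pi
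$$

and the last integrand is bounded.

For Claim 3, take a soft partition $(p_k)_{k\ge1}$ and $0<\eta<1$. Put $w=(1-\eta)\chi_n^2$, and form the soft partition $q_0=1-w$, $q_k=wp_k$, with label $K'$. The event $K'\ne0$ has probability $(1-\eta)c_n$. Conditionally on this event, $Z\sim\pi_n$ and $K'$ is the label of $(p_k)$. By the chain rule,

$$
I(Z;K')\ge(1-\eta)c_n\sum_{k\ge1}\operatorname{Ent}_{\pi_n}(p_k).
$$

Since $\sum_k\nabla p_k=0$,

$$
\sum_{k\ge0}\frac{\|\nabla q_k\|^2}{q_k}=w\sum_{k\ge1}\frac{\|\nabla p_k\|^2}{p_k}+\frac{\|\nabla w\|^2}{w(1-w)},
$$

and the last term is at most $4\|\nabla\chi_n\|^2/\eta$. Applying (3) to $(q_k)$ shows that $\pi_n$ satisfies $\mathrm{LS}(C,\delta_n)$ with

$$
\delta_n=\frac{\delta+2C\eta^{-1}\int\|\nabla\chi_n\|^2\,\mathrm d\pi}{(1-\eta)c_n}.
$$

The gradient of $\chi_n$ is uniformly bounded and vanishes on the ball of radius $n$, so the integral tends to zero. Choosing $\eta=\eta_n\to0$ slowly enough gives $\delta_n\to\delta$. ∎
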